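# Asymptotics for DEA Estimators when the Number of Inputs and Outputs Grows

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limit law of the variable-returns DEA efficiency estimator at a given point is known when the numbers $p$ of inputs and $q$ of outputs are fixed. This paper allows $d=p+q-1$ to vary with the sample size $n$. We assume that, on the scale of the estimator's own facets, the Hessian of the frontier is non-singular and asymptotically constant, and that the log-density has first and second derivatives of order $o(d)$. No symmetry is assumed. The fixed-dimension law then remains a valid approximation after a non-random shift. If $d\to\infty$, the estimation error is asymptotically normal about its median, on a scale equal to $4d^{-3/2}$ times that median. For uniformly smooth models whose density is within a factor $e^{O(d)}$ of the uniform density on a unit ball, the assumptions hold whenever $d=o(\log n)$. In these models the shift can be omitted if $d^{3/2}n^{-2/(d+2)}\to0$, and an example shows that this condition is sharp. For uniformly smooth models we also give a criterion for consistency of the sub-sampling bootstrap and, below the threshold, a normal confidence interval that needs no resampling.

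## 1 Introduction

Data envelopment analysis (DEA), which goes back to Farrell (1957) and Charnes et al. (1978), measures the efficiency of a firm by its distance to the boundary of the convex, free-disposal hull of a sample. Applications often involve many inputs and outputs. It is well understood that this slows the convergence of the estimator, but much less is known about its effect on the sampling distribution.

Consistency and rates of convergence were obtained by Banker (1993) and Kneip et al. (1998). Gijbels et al. (1999) found the limit law for one input and one output. Kneip, Simar and Wilson (2006, Theorem 2; henceforth KSW) found it for any fixed $p$ and $q$, and used it to justify two bootstraps. Jeong and Park (2006) gave a related approximation for convex-hull estimators, and Park et al. (2010) treated constant returns to scale. Simar and Wilson (2011) studied sub-sampling, and Kneip et al. (2015) proved central limit theorems for averages of scores; see Simar and Wilson (2026) for a survey. These limit theorems all hold the dimension fixed.

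In stochastic geometry, the fixed-dimension limit is described by the paraboloid hull process (Calka et al., 2013). Gusakova et al. (2020, 2021a, 2021b) determined the laws of its cells and of their Gaussian analogues, and proved high-dimensional limit theorems for cell volumes. Calka and Dadoun (2024) let the dimension grow for a Poisson sample in a ball. They concentrate on the support function and remark that the radial function, which corresponds to the DEA score, is more delicate. Bakhshi et al. (2024) obtained first-order asymptotics for random linear programs with independent coefficients. We know of no limit law in growing dimension for a general frontier and density, where neither rotational symmetry nor independence of coordinates is available.

This paper supplies one, under local smoothness conditions that reduce to those used by KSW when the model is fixed. Theorem 1 shows that the DEA error is asymptotically normal when $d\to\infty$, gives its scale explicitly, and locates its centre. Theorem 2 extends the limit theorem of KSW to every sequence of dimensions for which the conditions hold, at the price of a non-random shift. Theorem 3 treats uniformly smooth models. It determines when the shift can be dropped, and shows that the normalized error fails to vanish outside the range covered by Theorem 1.

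The difficulty is one of scale. The fluctuations are smaller than the error by a factor $d^{-3/2}$. Replacing the frontier by a paraboloid, as one does in fixed dimension, can therefore move the estimator by far more than it fluctuates. We show that this movement is essentially non-random. The DEA program is represented as a Lipschitz perturbation of an exactly solvable Gaussian program. The two programs have nearly the same primal and dual solutions, so their values have nearly the same gradient, and the Poincaré inequality controls the difference. The main tools are the contraction theorem of Caffarelli (2000) and the inequality of Gordon (1985), used to locate optimizers as in Thrampoulidis et al. (2015). Deriving Gaussian fluctuations from first-order information about optimizers is an idea familiar from spin glasses (e.g., Chen et al., 2017).

Section 2 sets out the model, and Section 3 derives the limit theory. Section 4 deals with inference, and Section 5 concludes. The longer proofs are in the appendix.

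## 2 A Statistical Model with Growing Dimension

Let $\Psi\subset\mathbb R_+^{p+q}$ be the set of feasible input-output pairs, and put $d=p+q-1$. The dimension, the set $\Psi$, the distribution of the data and the point of interest may all depend on $n$. Limits are taken as $n\to\infty$. Constants $C,c>0$ and those implied by $O(\cdot)$ and $\asymp$ do not depend on $n$ or $d$. Derivatives are measured in operator norm, and "w.h.p." means with probability tending to one.

**Assumption 1.** *$\Psi$ is closed and convex, and inputs and outputs are freely disposable. The observations $(X_i,Y_i)$, $i\le n$, are iid with a density that vanishes outside $\Psi$.*

For a point $(x,y)$ with $x\ne0$, the input efficiency is $\theta=\inf\{\delta:(\delta x,y)\in\Psi\}$, which we take to be positive and finite. Its DEA estimator is

$$\hat\theta=\min\Big\{\delta:\ \delta x\ge\sum\alpha_iX_i,\ \ y\le\sum\alpha_iY_i,\ \ \sum\alpha_i=1,\ \ \alpha_i\ge0\Big\},\tag{2.1}$$

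with $\min\emptyset=\infty$.

Following KSW, we describe the frontier by a function. Choose affine coordinates $(z,w)\in\mathbb R^d\times\mathbb R$ in which $((1+s)\theta x,y)$ becomes $(0,\tau s)$, for some $\tau>0$. Then $\Psi$ is the epigraph of a convex function $g$ with $g(0)=0$, and the outputs are functions of $z$ alone. Let $f$ be the density of an observation in these coordinates.

**Assumption 2.** *$g$ is twice continuously differentiable near $0$, with $\nabla g(0)=0$ and $\nabla^2g(0)=2I$, and $f_0=f(0,0)>0$.*

This normalization is possible whenever the Hessian is positive definite, a property that KSW also use (their Lemma 1(b)).

Let $\kappa_d$ be the volume of the unit ball in $\mathbb R^d$, and define

$$\lambda_d=\frac{d(d+2)}{2e\kappa_d},\qquad \varepsilon_n=\Big(\frac{\lambda_d}{nf_0}\Big)^{1/(d+2)},\qquad T_n=\frac{\tau}{\varepsilon_n^2}\Big(\frac{\hat\theta}{\theta}-1\Big).\tag{2.2}$$

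We write $(Z_i,W_i)$ for the observations after the rescaling $(z,w)\mapsto(z/\varepsilon_n,w/\varepsilon_n^2)$. The rescaled frontier is $g_n(z)=g(\varepsilon_nz)/\varepsilon_n^2$. The mean measure of the rescaled sample has density $\lambda_df(\varepsilon_nz,\varepsilon_n^2w)/f_0$. The constant $\lambda_d$ is chosen so that

$$\lambda_d\,\mathrm{vol}\{|z|^2\le w<t+b\cdot z\}=(d/e)\,(t+|b|^2/4)^{(d+2)/2}.\tag{2.3}$$

**Assumption 3.** *For each fixed $K$ there is a sequence $\omega_n\to0$ such that, for large $n$:*

*(a) $g_n$ is twice continuously differentiable on $|z|\le K$, and $\|\nabla^2g_n-2I\|\le\omega_n$ there;*

*(b) uniformly on $\mathcal N_K=\{|z|\le K,\ g_n(z)\le w\le K^2\}$,*
$$\log\{f(\varepsilon_nz,\varepsilon_n^2w)/f_0\}=d\,\varphi_n(z,w)+o(d^{-1/2}),$$
*where $\varphi_n$ and its first two derivatives are continuous and bounded by $\omega_n$.*

In error bounds, $\omega_n$ refers to $K=3$. If the model does not depend on $n$, Assumption 3 follows, with $\varphi_n=0$, from Assumption 2 and continuity of $f$ on $\Psi$ at the frontier point.

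The next condition is used only in Theorem 3 and Section 4. We call models that satisfy it *uniformly smooth*.

**Assumption 4.** *There are $r_0,L>0$, independent of $n$, such that $g$ has continuous third and fourth derivatives bounded by $L$ on $|z|\le r_0$, and $\log f$ has continuous first and second derivatives bounded by $Ld$ on $\{|z|\le r_0,\ g(z)\le w\le r_0^2\}$.*

Under Assumptions 2 and 4, Assumption 3 holds with $\omega_n=O(\varepsilon_n)$ as soon as $\varepsilon_n\to0$. If also $|\log(f_0\kappa_d)|=O(d)$, then $\varepsilon_n\asymp n^{-1/(d+2)}$, and $\varepsilon_n\to0$ is equivalent to $d=o(\log n)$.

**Example.** Take $p=1$, $q=d$ and $j\in\{0,1\}$. Let $(z,w)$ be uniform on $\{|z|^2+j|z|^4\le w\le1\}$. Fix a basis $v_1,\dots,v_d$ of unit vectors whose first coordinates are at least $1/2$. Define the input as $13+12z_1+w$ and the outputs by $z=\sum_l(y_l-y_0)v_l$, with $y_0$ large enough to make them positive. Let $\Psi$ be the free-disposal hull of the support.

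The gradient of $|z|^2+j|z|^4$ has norm at most $6$ on the unit ball, so the tangent planes are monotone in the outputs. Hence $g(z)=|z|^2+j|z|^4$ for $|z|\le1/2$. At the point $(13,y_0,\dots,y_0)$, Assumptions 1, 2 and 4 hold with $\tau=13$ and $\varepsilon_n\asymp n^{-1/(d+2)}$.

## 3 Asymptotic Distribution in Growing Dimension

We first express the distribution of $T_n$ through separating hyperplanes. We then solve a Gaussian version of the separation problem, show that its fluctuations survive small perturbations, and transfer the result to the DEA estimator.

**Lemma 1.** *Let Assumptions 1–3 hold, fix $K$, and let $n$ be large. If $T_n\ge t$, there is a $b\in\mathbb R^d$ with $W_i\ge t+b\cdot Z_i$ for all $i$. Conversely, if such a $b$ exists with $|b|\le K/2$, then $T_n\ge t$.*

**Proof.** The DEA hull contains the convex hull of the sample. So $T_n$ is at most the minimum of $\sum\alpha_iW_i$ over probability vectors with $\sum\alpha_iZ_i=0$. Linear programming duality gives the first claim.

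If $|b|\le K/2$, the convex function $g_n(z)-b\cdot z$ vanishes at $0$ and is positive on $|z|=K$. It therefore has a global minimum in the interior of the domain of $g_n$, where all outputs are positive. Thus $w-b\cdot z$ is minimized over $\Psi$ at a point with positive outputs. By free disposability, it is non-decreasing in inputs and non-increasing in outputs. The inequality $w-b\cdot z\ge t$ then extends from the sample to the DEA hull. ■

Let $\{(k_i,G_i)\}$ be a Poisson process on $\mathbb R\times\mathbb R^d$ in which the *levels* $k_i$ have intensity function $k\mapsto de^k$ and the $G_i$ are independent standard Gaussian marks. For maps $h:\mathbb R^d\to\mathbb R$ and $H:\mathbb R^d\to\mathbb R^d$, put

$$S(h,H)=\sup_b\,\inf_i\,\big\{k_i+h(G_i)-b\cdot(G_i+H(G_i))\big\}.\tag{3.1}$$

The unperturbed program can be solved by the change of variables that Gusakova et al. (2020, 2021a) use for Delaunay cells.

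**Lemma 2.** *As $d\to\infty$, $\sqrt d\,\{S(0,0)+1\}$ converges in distribution to $N(0,4)$.*

**Proof.** $S(0,0)$ is the largest $s$ for which some cap $\{k<s+b\cdot G\}$ is empty. This cap has mass $\Gamma=de^{s+|b|^2/2}<\infty$, so the program is feasible. Only finitely many constraints matter on any bounded set of $(s,b)$. Almost surely the origin is interior to the convex hull of finitely many $G_i$, so the optimum is attained. By general position and duality, it is unique and has exactly $d+1$ active points, whose marks contain $0$ in their convex hull. Conversely, any $d+1$ such points whose cap is empty give the optimum.

By the Mecke formula (Last and Penrose, 2017, Theorem 4.4), the active points have density proportional to
$$e^{-\Gamma}\,1\{0\in\mathrm{conv}(G_0,\dots,G_d)\}\prod_ie^{k_i-|G_i|^2/2}.$$
Substitute $k_i=s+b\cdot G_i$ and $y_i=G_i-b$. The Jacobian is proportional to the volume $\Delta(y)$ of the simplex spanned by the $y_i$. So $(\Gamma,b,y)$ has density proportional to
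$$\Gamma^de^{-\Gamma}\,\Delta(y)\,1\{-b\in\mathrm{conv}(y)\}\prod_ie^{-|y_i|^2/2}.$$
Hence
$$S(0,0)=\log(\Gamma/d)-\tfrac12\Big|\sum\pi_iy_i\Big|^2,$$
where $\Gamma$, $\pi$ and $y$ are independent, $\Gamma$ is Gamma$(d+1)$, $\pi$ is a uniform probability vector, and $y$ is Gaussian reweighted by $\Delta(y)^2$.

An orthogonal change of basis in the index $i$ splits $y$ into its mean $\bar y$ and an independent $d\times d$ Gaussian matrix $A$, with $\Delta(y)\propto|\det A|$. After reweighting, $A$ is still invariant under rotations on either side, and each row has squared length $\chi^2_{d+2}$. With $\sigma^2=\sum\pi_i^2-1/(d+1)$, it follows that
$$\Big|\sum\pi_iy_i\Big|^2\overset{\mathcal L}=|\bar y|^2+\sigma^2\chi^2_{d+2}+2|\bar y|\,\sigma\chi_{d+2}\,U.$$
Here $U$ is a coordinate of a uniform unit vector, and $|\bar y|,\sigma,\chi_{d+2},U$ are independent.

The variables $|\bar y|^2$, $d\sigma^2$ and $\chi^2_{d+2}/d$ are asymptotically normal about $1$, with variances $2/d$, $4/d$ and $2/d$. For the second, write $\pi$ as normalized exponentials $E_i$ and note that $\mathrm{Var}(E^2-4E)=4$. Also $2U$ is asymptotically $N(0,4/d)$. So the squared norm is asymptotically $N(2,12/d)$. Since $\log(\Gamma/d)$ is asymptotically $N(0,1/d)$, the lemma follows. ■

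The next result is the central step. It places no condition on the speed at which $\eta$ tends to zero, so the constant $c_d$ may be much larger than the fluctuations.

**Proposition 1.** *Let $d\to\infty$. Suppose that $\sup|h|$, $|EH(G)|$ and the Lipschitz constants of $h$ and $H$ are at most $\eta\to0$. Then there are constants $c_d=O(\eta)+o(d^{-1/2})$ with*
$$S(h,H)=S(0,0)+c_d+o_p(d^{-1/2}).$$
*Moreover, w.h.p. the supremum in (3.1) is attained at some $|b|\le2$, and its value is unchanged if the points with $k_i>2\log d$ are deleted.*

See the appendix for the proof.

To apply this to the sample, define
$$D_n(t)=n\inf_b\mathrm{Prob}(W_1<t+b\cdot Z_1),\qquad t_n^*=\inf\{t:D_n(t)\ge d/e\}.\tag{3.2}$$
Thus $D_n(t)/n$ is the depth of $(0,t)$ with respect to lower half-spaces. Hayakawa et al. (2023) showed that half-space depth determines, up to a factor of order $d$, how many observations are needed for their hull to cover a point. Under our assumptions the relation is much more precise. Let $\Phi$ be the standard normal distribution function.

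**Proposition 2.** *Let Assumptions 1–3 hold, let $d\to\infty$, and let $t_n$ satisfy $D_n(t_n)\asymp d$. There are numbers*
$$\beta_n=\tfrac12\sqrt d\,\big\{\log(eD_n(t_n)/d)+O(\omega_n)\big\}+o(1)$$
*such that, for every fixed $s$,*
$$\mathrm{Prob}(T_n\ge t_n+4sd^{-3/2})=1-\Phi(s+\beta_n)+o(1).$$
*This remains true, with the same normalization and the same $\beta_n$, if $\hat\theta$ is computed from $n(1+o(d^{-1/2}))$ observations.*

The main result follows from this.

**Theorem 1.** *Let Assumptions 1–3 hold, let $d\to\infty$, and let $\mu_n$ be a median of $T_n$. Then*
$$\frac{d^{3/2}}4\,(T_n-\mu_n)\ \xrightarrow{\ \mathcal L\ }\ N(0,1).\tag{3.3}$$
*Furthermore,*
$$\mu_n=t_n^*+O(\omega_n/d)+o(d^{-3/2}),\qquad t_n^*=1+O(\omega_n)+o(d^{-3/2}).\tag{3.4}$$

Proposition 2 and Theorem 1 are proved in the appendix. By (3.4), $\mu_n\to1$, and $t_n^*$ may replace $\mu_n$ in (3.3) when $\omega_n\sqrt d\to0$.

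We now combine fixed and growing dimensions. Take a Poisson process of intensity $\lambda_d$ on $\{w\ge|z|^2\}$. Let $\xi_d$ be the largest $t$ such that, for some $b$, all its points satisfy $w\ge t+b\cdot z$. Let $F_d$ be the distribution function of $\xi_d$.

**Theorem 2.** *Under Assumptions 1–3, whether or not $d$ is bounded, there are constants $c_n\to0$ such that*
$$\sup_t\big|\mathrm{Prob}(T_n-c_n\le t)-F_d(t)\big|\to0.\tag{3.5}$$
*If $d$ is bounded, one may take $c_n=0$. If $d\to\infty$, one may take $c_n=0$ if and only if $d^{3/2}(\mu_n-1)\to0$.*

**Proof.** It suffices to show that the infimum over $c_n$ of $|c_n|$ plus the left side of (3.5) tends to zero. By passing to subsequences, we may suppose that $d$ is constant or tends to infinity.

Let $d$ be constant. As in Lemma 2, the optimum $(\xi_d,b)$ is attained, with $d+1$ active points whose $z$-coordinates surround the origin. For large $K$, the event $\{\xi_d\le K^2/16,\ |b|\le K/4\}$ has probability close to one. On this event the active points lie in the box $\{|z|\le K,\ w\le K^2\}$.

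On the box, the mean measure of the sample converges in total variation to the Poisson intensity. So the two processes can be coupled to agree there w.h.p. Sample points outside the box satisfy $w\ge\xi_d+b\cdot z$, because convexity gives $g_n(z)\ge(1-\omega_n)K|z|$ for $|z|\ge K$. Lemma 1 now gives $T_n=\xi_d$ with probability arbitrarily close to one.

Let $d\to\infty$. Consider the Example with $j=0$, where $\omega_n=0$. For each $d$, take the sample so large that the law of the normalized error is within $1/d$ of $F_d$ and $\varepsilon_n\le1/d$. Theorem 1 then shows that $d^{3/2}(\xi_d-1)/4$ tends to $N(0,1)$. Comparison with (3.3) for the given model proves (3.5) with $c_n=\mu_n-1$, and also the last assertion. ■

For a fixed model, Theorem 2 is the limit theorem of KSW, so $F_d$ is their law in the scale (2.2). The next theorem says how far their approximation extends without the shift.

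**Theorem 3.** *Let Assumptions 1, 2 and 4 hold, and let $d\to\infty$.*

*(a) If $\varepsilon_n\to0$, then (3.3) holds and $\mu_n=1+O(\varepsilon_n^2)+o(d^{-3/2})$. Hence (3.5) holds with $c_n=0$ if $d^{3/2}\varepsilon_n^2\to0$.*

*(b) In the Example with $j=1$ and $\varepsilon_n\to0$, (3.5) holds with $c_n=0$ only if $d^{3/2}\varepsilon_n^2\to0$.*

*(c) If $\varepsilon_n$ is bounded away from zero, there is an $s>0$ such that $\tau(\hat\theta/\theta-1)\ge s$ w.h.p.*

The appendix contains the proof.

Suppose that $\varepsilon_n\asymp n^{-1/(d+2)}$ and $\tau\asymp1$, as in the Example. If $d\sim c\log n/\log\log n$, the unshifted approximation is valid for $c<4/3$ and can fail for $c>4/3$. Normality about the median continues to hold for all $d=o(\log n)$. By part (c), this is the entire range in which $\hat\theta/\theta\to1$ in probability.

## 4 Inference in Growing Dimension

In this section Assumptions 1, 2 and 4 hold and $d\to\infty$. For $m<n$, the symbols $\varepsilon_m$ and $\mu_m$ refer to a sample of size $m$ from the same model as the full sample.

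### 4.1 The Sub-sampling Bootstrap

Let $\hat\theta^*$ be computed from $m$ draws, with replacement, from the sample. Algorithm #1 of KSW, written with differences in place of ratios, estimates the law of $n^{2/(d+2)}(\hat\theta-\theta)$ by the conditional law of $m^{2/(d+2)}(\hat\theta^*-\hat\theta)$. We call it consistent if the Kolmogorov distance between the two tends to zero in probability.

**Theorem 4.** *Suppose that $\varepsilon_m\to0$ and $\varrho=(m/n)^{2/(d+2)}\to0$. The sub-sampling bootstrap is consistent if and only if*
$$d^{3/2}\{\mu_m-(1+\varrho)\mu_n\}\to0.$$
*In particular, it is consistent if $d^{3/2}(\varepsilon_m^2+\varrho)\to0$.*

**Proof.** Put $T^*=\tau(\hat\theta^*/\theta-1)/\varepsilon_m^2$. The expected number of repeated draws is at most $m^2/n$, and $dm/n\to0$. So w.h.p. at least $m'=\lceil m(1-1/d)\rceil$ draws are distinct. On this event, $T^*$ lies between the corresponding statistics for subsamples of sizes $m$ and $m'$ drawn without replacement.

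At any fixed argument, the conditional distribution functions of these two statistics are U-statistics with variance at most $m/n$ (Hoeffding, 1948). Their expectations are given by Theorem 1 and the last sentence of Proposition 2. Hence the conditional law of $d^{3/2}(T^*-\mu_m)/4$ tends to $N(0,1)$ in probability.

Up to a common factor, the two laws being compared are those of $T^*-\varrho T_n$ and $T_n$. Since $\varrho T_n=\varrho\mu_n+o_p(d^{-3/2})$, both are asymptotically normal on the scale $4d^{-3/2}$, with centres $\mu_m-\varrho\mu_n$ and $\mu_n$. This proves the criterion. The last statement follows from Theorem 3(a). ■

When $\varepsilon_n\asymp n^{-1/(d+2)}$, the two terms in the sufficient condition are balanced by $m=\lfloor\sqrt n\rfloor$.

### 4.2 A Normal Confidence Interval

The bias can also be removed by extrapolating in the sample size, as Kneip et al. (2015) do for mean efficiency. Put $m=\lfloor2^{-(d+2)/2}n\rfloor$. Compute $\hat\theta_2$ from the first $m$ observations and $\hat\theta_1$ from the others.

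**Theorem 5.** *If $d^{3/2}\varepsilon_n^2\to0$, then for each $\alpha\in(0,1)$ the interval with endpoints*
$$2\hat\theta_1-\hat\theta_2\ \pm\ 8\sqrt2\,d^{-3/2}\,\Phi^{-1}(1-\alpha/2)\,(\hat\theta_2-\hat\theta_1)$$
*covers $\theta$ with probability tending to $1-\alpha$.*

**Proof.** The expected number of observations in $\mathcal N_3$ exceeds $2^d$ for large $n$, so $m\ge e^{cd}$. Therefore $\varepsilon_m^2=2\varepsilon_{n-m}^2(1+O(e^{-cd}))$. Put $B=\theta\varepsilon_{n-m}^2/\tau$. By Theorem 3(a),
$$\hat\theta_1-\theta=B(1+4d^{-3/2}N_1),\qquad\hat\theta_2-\theta=2B(1+4d^{-3/2}N_2),$$
where $N_1$ and $N_2$ are independent and asymptotically standard normal. Hence $2\hat\theta_1-\hat\theta_2-\theta=8Bd^{-3/2}(N_1-N_2)$, while $\hat\theta_2-\hat\theta_1=B(1+o_p(1))$. ■

The length of this interval is of order $d^{-3/2}$ times the error of $\hat\theta$.

## 5 Conclusions

Under Assumptions 1–3, the non-standard limit law of the DEA estimator becomes normal as inputs and outputs are added. Departures of the frontier from a paraboloid, and of the density from a constant, move the centre of the distribution but have no asymptotic effect on its shape or spread.

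Three limitations should be noted. In growing dimension we require more of the density than continuity. The centre is identified to within the size of the fluctuations only when $\omega_n\sqrt d\to0$; otherwise it is identified to within $o(1/d)$. Finally, the results are limit statements, and their accuracy at the dimensions met in practice has not been examined by simulation.

## A Appendix

We use Gaussian and spherical concentration for Lipschitz functions, and the Poincaré inequality $\mathrm{Var}\,F\le4E|\nabla F|^2$ for products of standard Gaussian and exponential laws (Ledoux, 2001). We also use the following two results.

*Gordon's inequality* (Gordon, 1985; Thrampoulidis et al., 2015). Let $\mathbf G$ be an $N\times d$ matrix and $\zeta\in\mathbb R^N$, $\zeta'\in\mathbb R^d$ vectors, all with independent standard Gaussian entries. Let $\alpha$ and $b$ range over compact sets, and let $\psi$ be continuous. Then for every $v$,
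$$\mathrm{Prob}\Big(\min_\alpha\max_b\{\alpha^T\mathbf Gb+\psi(\alpha,b)\}<v\Big)\le2\,\mathrm{Prob}\Big(\min_\alpha\max_b\{|b|\,\zeta\cdot\alpha+|\alpha|\,\zeta'\cdot b+\psi(\alpha,b)\}\le v\Big).$$

*Caffarelli's theorem* (Caffarelli, 2000; in this form, Chewi and Pooladian, 2023). Suppose that $\nabla^2U_1\le a_1I$ and $\nabla^2U_2\ge a_2I$, with $a_1,a_2>0$. Then the gradient of a convex function that transports the probability density $e^{-U_1}$ to $e^{-U_2}$ is $\sqrt{a_1/a_2}$-Lipschitz.

Apply this to the map and to its inverse. It follows that, if $\|\nabla^2U-I\|\le\eta\le1/2$, then $e^{-U}$ is the image of the standard Gaussian law under a map that differs from the identity by an $O(\eta)$-Lipschitz map.

For the first lemma let $N=d^2$. For $i\le N$, let $k_i=\log d-E_i$ with $E_i$ standard exponential, and let $G_i$ be standard Gaussian, all independent. Put
$$\mathcal L(\alpha,b)=\sum\alpha_i(k_i-b\cdot G_i),\qquad\mathcal A=\Big\{\alpha\ge0:\sum\alpha_i=1,\ \sqrt d\,|\alpha|\le2\Big\},\qquad\mathcal B=\{|b|\le2\}.$$
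Let $\bar S$ be the saddle value $\min_{\mathcal A}\max_{\mathcal B}\mathcal L=\max_{\mathcal B}\min_{\mathcal A}\mathcal L$.

**Lemma A1.** *As $d\to\infty$, $\bar S\to-1$ in probability. For fixed $\delta\in(0,1/2]$, w.h.p. each of the sets*
$$\Big\{\sqrt d\,\alpha:\alpha\in\mathcal A,\ \max_{\mathcal B}\mathcal L(\alpha,\cdot)\le-1+\delta^2/4\Big\},\qquad\Big\{b\in\mathcal B:\min_{\mathcal A}\mathcal L(\cdot,b)\ge-1-\delta^2/4\Big\}$$
*contains only vectors with norm within $\delta$ of $\sqrt2$, and has diameter at most $5\sqrt\delta$.*

**Proof.** We apply Gordon's inequality conditionally on $k$, once as stated and once to $-\mathcal L$ with the roles of $\alpha$ and $b$ exchanged. Lower bounds on a min-max, and upper bounds on a max-min, that hold w.h.p. then pass to $\mathcal L$ from
$$\tilde{\mathcal L}(\alpha,b)=\alpha\cdot(k-|b|\zeta)+|\alpha|\,\zeta'\cdot b.$$

For $l=1,2$, the average $d^{-1}\sum_i(v+s\zeta_i-k_i)_+^l$ has mean tending to $l!\,e^{v+s^2/2}$ and variance $O(1/d)$. It is convex in $(v,s)$, so it converges in probability uniformly on compact sets. With $y_i(s)=(s\zeta_i-k_i-s^2/2)_+$, we obtain, uniformly in $s\in[0,2]$,
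$$d^{-1}\sum y_i(s)\to1,\qquad d^{-1}\sum y_i(s)^2\to2.\tag{A.1}$$
Note that $k_i-s\zeta_i\ge-s^2/2-y_i(s)$, with equality when $y_i(s)>0$.

Take $b=s\zeta'/|\zeta'|$. By the Cauchy–Schwarz inequality, uniformly on $\mathcal A$,
$$\tilde{\mathcal L}(\alpha,b)\ge-s^2/2+\sqrt d\,|\alpha|\,(s-\sqrt2)+o_p(1).$$
For $s=\sqrt2$ the bound is $-1+o_p(1)$. For $s=\sqrt2\pm\delta$ it is at least $-1+\delta^2/2+o_p(1)$ on the set where $\pm(\sqrt d|\alpha|-\sqrt2)\ge\delta$.

Next, given $b$ with $|b|=s$, take $\alpha=y(s)/\sum y_i(s)$. By (A.1), w.h.p. this belongs to $\mathcal A$ for every $s$, and uniformly in $b$,
$$\tilde{\mathcal L}(\alpha,b)\le-s^2/2-2+\sqrt2\,s+o_p(1)=-1-(s-\sqrt2)^2/2+o_p(1).$$

These bounds prove the claims about $\bar S$ and about the norms. Both sets in the lemma are convex. By the parallelogram law, the squared distance between two points of either set is at most $4(\sqrt2+\delta)^2-4(\sqrt2-\delta)^2\le25\delta$. ■

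**Proof of Proposition 1.** We may assume $\eta>0$. Put
$$\mathcal L'(\alpha,b)=\mathcal L(\alpha,b)+\sum\alpha_i\{h(G_i)-b\cdot H(G_i)\},$$
and let $\bar S'$ be its saddle value on $\mathcal A\times\mathcal B$.

*Step 1: the objectives are close.* Let $J$ be the identity map or $H/\eta$, and let $v$ be a unit vector. The variable $\xi_i=v\cdot J(G_i)$ satisfies $\mathrm{Prob}(\xi_i>1+s)\le e^{-s^2/2}$ for $s\ge0$. Put $R_i=(\xi_i-k_i^+/8)_+$. Since $\mathrm{Prob}(k_i<s)\le e^s/d$,
$$Ee^{R_i^2/4}\le1+d^{-1}Ee^{(\xi_i^+)^2/4+8\xi_i}\le1+C/d.$$
For a large constant $C'$, therefore, $\mathrm{Prob}(\sum R_i^2>C'd)\le10^{-d}$. Take a union bound over a $1/2$-net of the sphere with at most $5^d$ points, and use $\sum\alpha_i\xi_i\le|\alpha||R|+\alpha\cdot k^+/8$. We find that w.h.p.
$$\Big|\sum\alpha_iJ(G_i)\Big|\le C+\tfrac14\,\alpha\cdot k^+\quad\text{for all }\alpha\in\mathcal A.$$
By (A.1) with $s=0$, also $\alpha\cdot k^-\le C$ on $\mathcal A$ w.h.p. Hence $\mathcal L\ge\frac12\alpha\cdot k^+-C$ and $|\mathcal L'-\mathcal L|\le\eta(\frac12\alpha\cdot k^++C)$. Thus w.h.p.
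$$(1-\eta)\mathcal L-C\eta\le\mathcal L'\le(1+\eta)\mathcal L+C\eta\quad\text{on }\mathcal A\times\mathcal B.\tag{A.2}$$

*Step 2: the solutions are close.* By (A.2), $|\bar S'-\bar S|\le C\eta$ w.h.p. Also, w.h.p. every saddle point $(\alpha',b')$ of $\mathcal L'$ satisfies
$$\max_{\mathcal B}\mathcal L(\alpha',\cdot)\le\bar S+C\eta,\qquad\min_{\mathcal A}\mathcal L(\cdot,b')\ge\bar S-C\eta.$$
Let $\Delta$ be the supremum of $\sqrt d|\alpha'-\alpha|+|b'-b|$ over saddle points $(\alpha,b)$ of $\mathcal L$ and $(\alpha',b')$ of $\mathcal L'$. Lemma A1 gives $\Delta\to0$ in probability, and $\Delta\le8$ always.

The same lemma shows that w.h.p. the constraints $\sqrt d|\alpha|\le2$ and $|b|\le2$ are slack at all these saddle points. By bilinearity, $\bar S$ and $\bar S'$ are then the values of the unrestricted programs for the $N$ points.

*Step 3: the difference of the values is almost constant.* Both values are Lipschitz functions of $(E_i,G_i)_{i\le N}$. Move these arguments by a distance $s$ in a fixed direction, and mark the resulting quantities by a subscript $s$. The saddle inequalities give
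$$(\mathcal L_s-\mathcal L)(\alpha_s,b)\le\bar S_s-\bar S\le(\mathcal L_s-\mathcal L)(\alpha,b_s),$$
and likewise for $\mathcal L'$. Saddle points form a product set, and limits of saddle points are saddle points. So, almost everywhere, each directional derivative of a value lies between the derivatives of its objective at two saddle points.

The derivative of $\mathcal L'$ in $E_i$ is $-\alpha_i'$. Its gradient in $G_i$ is $-\alpha_i'b'$ plus a vector of norm at most $3\eta\alpha_i'$. The same holds for $\mathcal L$ without the extra vector. It follows that
$$|\nabla(\bar S'-\bar S)|\le C(\Delta+\eta)/\sqrt d\quad\text{almost everywhere}.$$
The Poincaré inequality gives $\mathrm{Var}(\bar S'-\bar S)=o(1/d)$. Put $c_d=E(\bar S'-\bar S)$. Step 2 then implies $|c_d|\le C\eta+o(d^{-1/2})$.

*Step 4: return to the Poisson process.* Its $(N+1)$th lowest level is $k^*=\log d+O_p(1/d)$. The $N$ lower levels, in random order, are $k^*-E_i$ with the $E_i$ independent of $k^*$. So w.h.p. the two programs restricted to these points have values $\bar S+O_p(1/d)$ and $\bar S'+O_p(1/d)$. These values are negative and are attained in $\mathcal B$.

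By Gaussian concentration, a further point at level $k$ violates such a solution with probability at most $Ce^{-k^2/10}$. This tends to zero at $k=k^*$. Its integral against $de^k$ over $k\ge\log d-1$ also tends to zero. Hence w.h.p. no further point affects either program. ■

In the rest of the appendix $d\to\infty$, and we write $\omega=\max(\omega_n,1/d)$. Let $Q$ have density $\lambda_de^{d\varphi_n}$ on $\mathcal N_3$ and agree elsewhere with the mean measure of the rescaled sample. Put
$$M(t,b)=Q\{w<t+b\cdot z\},\qquad D(t)=\inf_bM(t,b).$$
Then $D_n(t)=D(t)(1+o(d^{-1/2}))$ uniformly in $t$.

Integrals in $u$ are with respect to the uniform probability on the unit sphere of $\mathbb R^d$. Define
$$\rho_0(r,t)=\frac r2+\sqrt{t+\frac{r^2}4},\qquad V_0(r,t)=\log\frac{d\kappa_d\lambda_d}{d+1}+(d+1)\log\rho_0(r,t).$$
Then $\partial_rV_0=(d+1)/\sqrt{r^2+4t}$ and $\partial_tV_0=(d+1)/(\rho_0^2+t)$.

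**Lemma A2.** *Let Assumptions 1–3 hold.*

*(a) On $[1/2,3/2]$, $D$ is continuous and $D(t)=e^{O(d\omega_n)}(d/e)t^{(d+2)/2}$.*

*(b) Let $D(t)\asymp d$, so that $t=1+O(\omega)$. Then $M(t,\cdot)$ has a minimizer $b_0$, and $|b_0|=O(\omega)$. For $|t'-1|\le1/2$, the image of $Q$ under*
$$(z,w)\mapsto(u,r)=\Big(\frac z{|z|},\ \frac{w-t'-b_0\cdot z}{|z|}\Big)\tag{A.3}$$
*has a density $e^{V(u,r,t')}$ on $|r|\le1/2$. The difference $V-V_0$ and its first two derivatives in $(u,r,t')$ are $O(d\omega)$, and*
$$\int u\,e^{V(u,0,t)}\,\mathrm du=0.\tag{A.4}$$
*If $t'\to1$, the image measure of $\{r<-1/2\}$ is at most $e^{-cd}$.*

**Proof.** For $|b|\le1$ and $|t-1|\le1/2$, the part of $\Psi$ below $t+b\cdot z$ lies in $\mathcal N_3$. There $g_n$ lies between $(1\pm\omega_n)|z|^2$, so (2.3) gives
$$M(t,b)=e^{O(d\omega_n)}(d/e)(t+|b|^2/4)^{(d+2)/2}.$$
For $|b|>1$ and large $n$, we have $M(t,b)\ge M(t,b/|b|)-M(t,0)>M(t,0)$. So a minimizer $b_0$ exists and $|b_0|^2=O(\omega)$. Part (a) follows.

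First consider (A.3) with $b_0$ replaced by $0$, for $|r|\le1$. Let $\rho$ be the positive root of $g_n(\rho u)=t'+r\rho$, which is unique by convexity. Polar coordinates give the image density
$$e^{V^\circ(u,r,t')}=d\kappa_d\lambda_d\,\rho^{d+1}\int_0^1v^de^{d\psi}\,\mathrm dv,\qquad\psi=\varphi_n(v\rho u,\ t'+rv\rho).\tag{A.5}$$

To bound derivatives it suffices to let $u$ move on a great circle, so the constants do not depend on $d$. Along such a circle, $g_n(\rho u)-\rho^2$ has $C^2$ norm $O(\omega)$ as a function of $\rho$ and the angle. By the implicit function theorem, $\rho-\rho_0$ has $C^2$ norm $O(\omega)$. So does $\psi$, as a function of $(u,r,t',v)$.

The logarithm of the integral in (A.5) has first derivative $d\,E\psi'$ and second derivative $d\,E\psi''+d^2\,\mathrm{Var}\,\psi'$, where $v$ has density proportional to $v^de^{d\psi}$. The logarithm of this density increases at rate at least $d/2$. Hence $E(1-v)^2=O(d^{-2})$ and $\mathrm{Var}\,\psi'=O(\omega^2/d^2)$. Thus $V^\circ-V_0$ has $C^2$ norm $O(d\omega)$.

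Put $\ell(u)=b_0\cdot u$, so that $V(u,r,t')=V^\circ(u,r+\ell(u),t')$. Equation (A.4) is the first-order condition for $b_0$. Let $\nu$ be the probability measure proportional to $e^{V(u,0,t)}$. The spherical Laplacian of $\ell$ is $-(d-1)\ell$, so integration by parts yields
$$0=(d-1)E_\nu\ell=E_\nu\big[\partial_rV^\circ\,(|b_0|^2-\ell^2)\big]+O(d\omega|b_0|).$$
Here $\partial_rV^\circ\ge d/3$. The density of $\nu$ is $e^{o(d)}$, so spherical concentration gives $E_\nu\ell^2\le|b_0|^2/2$. Hence $|b_0|=O(\omega)$, and the bounds on $V-V_0$ follow.

Finally, if $t'\to1$, points of $\Psi$ with $r<-1/2$ have $|z|\le0.9$ and $0\le w\le2$. Their mass is at most $2\lambda_d\kappa_d(0.9)^de^{d\omega}\le e^{-cd}$. ■

**Proof of Proposition 2.** Write $t=t_n$ and $t'=t+4sd^{-3/2}$. Take $b_0$, $V$ and $\nu$ from Lemma A2 and its proof.

*Step 1: reduction to a window.* We have $n\ge\frac12Q(\mathcal N_3)\ge e^{cd}$. Hence, for some $\iota=o(d^{-1/2})$, the sample can be placed w.h.p. between Poisson processes of intensities $(1\pm\iota)Q$. The same is true of a sample of size $n(1+o(d^{-1/2}))$, which will give the last sentence of the proposition.

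In the coordinates (A.3), the inequality $w\ge t'+(b_0+\hat b)\cdot z$ reads $r\ge\hat b\cdot u$. We say that $\hat b$ *separates* a set of points if all of them satisfy this inequality. Define
$$\gamma=\frac2d\int e^{V(u,0,t)}\,\mathrm du,\qquad a(u)=\frac2d\,\partial_rV(u,0,t),\qquad r_*=\frac{\log^2d}d.$$
By Lemma A2, both $\sup|a-1|$ and the Lipschitz constant of $a$ are $O(\omega)$. Uniformly on the window $|r|\le r_*$,
$$V(u,r,t')=V(u,0,t)+\tfrac12d\,a(u)\,r+2s/\sqrt d+o(d^{-1/2}).\tag{A.6}$$
Also $d/3\le\partial_rV\le d$ on $|r|\le1/2$. So the mass below the window is at most $C\gamma e^{-dr_*/3}+e^{-cd}$. Integrating over $r<0$ with $s=0$ gives
$$D(t)=\gamma\,\{1+O(\omega)+o(d^{-1/2})\}.\tag{A.7}$$
In particular $\gamma\asymp d$, and the mass below the window tends to zero.

*Step 2: a Gaussian representation.* Put $R(u)=V(u,0,t)-V_0(0,t)$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. For $y\in\mathbb R^d$, write $\sigma=|y|/\sqrt d$ and $u=y/|y|$. Give $y$ the density proportional to
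$$\exp\{-|y|^2/2+\chi(\sigma)R(u)\}.$$

The Hessian of $\chi(\sigma)R(u)$ in $y$ is $O(\omega)$. By Caffarelli's theorem we may write $y=y(G)$, where $G$ is standard Gaussian and $y(G)-G$ is $O(\omega)$-Lipschitz. The event $\sigma<1/2$ has probability at most $e^{-cd}$. Conditionally on $\sigma\ge1/2$, the direction $u$ has law $\nu$, and $|y|$ is an independent truncated $\chi_d$ variable. By (A.4), $|Ey|\le e^{-cd}$.

Set
$$\tilde a=1+\chi(\sigma)(a(u)-1),\qquad h(G)=\log\tilde a,\qquad H(G)=\tilde a\,y-G.$$
Since $|y|\,|\nabla_y\tilde a|=O(\omega)$, the maps $h$ and $H$ are $O(\omega)$-Lipschitz, and $\sup|h|=O(\omega)$. Moreover,
$$|EH|\le|Ey|+C\omega\sup_{|v|=1}E|v\cdot y|=O(\omega).$$
Proposition 1 and Lemma 2 therefore apply to $S=S(h,H)$, and give
$$\sqrt d\,(S+1-c_d)\xrightarrow{\ \mathcal L\ }N(0,4),\qquad c_d=O(\omega)+o(d^{-1/2}).\tag{A.8}$$
Neither $h$ nor $H$ depends on $s$.

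For fixed $s'$, put $\vartheta(s')=\log(\gamma/d)+2s'/\sqrt d$. Send each point $(k,G)$ of the Gaussian process that has $\sigma\ge1/2$ to $(u,r)$, where
$$r=\frac{2\{k+\log a(u)-\vartheta(s')\}}{d\,a(u)\,\sigma}.$$
Call the resulting Poisson process $\Xi(s')$. For these points,
$$k+h(G)-b\cdot(G+H(G))\ge\vartheta(s')\iff r\ge(2b/\sqrt d)\cdot u.\tag{A.9}$$
The intensity of $\Xi(s')$ is
$$e^{V(u,0,t)+2s'/\sqrt d}\ E\big[\sigma e^{d\,a(u)r\sigma/2};\ \sigma\ge1/2\big],$$
where the expectation is over $\sigma$ alone.

The variable $\chi_d/\sqrt d$ has mean $1+O(1/d)$ and is sub-Gaussian with variance parameter $1/d$. On the window, the expectation is therefore $e^{d\,a(u)r/2}\{1+O(d^{-1}\log^4d)\}$. Fix $\delta>0$ and compare with (A.6). For large $n$, the intensities of $\Xi(s-\delta)$ and $\Xi(s+\delta)$ bracket the images of $(1\pm\iota)Q$ on the window.

*Step 3: upper bound.* Couple the processes so that w.h.p. the sample contains the part of $\Xi(s-\delta)$ in the window. If $T_n\ge t'$, that part can be separated, by Lemma 1.

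W.h.p. every point with $k\le2\log d$ has $k\ge-2\log d$ and $\sigma\ge1/2$, and so is mapped into the window. By (A.9) and the last assertion of Proposition 1,
$$\mathrm{Prob}(T_n\ge t')\le\mathrm{Prob}(S\ge\vartheta(s-\delta))+o(1).$$

*Step 4: lower bound.* Construct the process of intensity $(1+\iota)Q$ by thinning $\Xi(s+\delta)$ inside the window, and independently outside it. Suppose that $S\ge\vartheta(s+\delta)$ and that $S$ is attained at some $|b|\le2$. By (A.9), $\hat b=2b/\sqrt d$ separates the points in the window. W.h.p. there are no points below the window.

For $r>0$, Gaussian concentration gives
$$\nu\{\hat b\cdot u>r\}\le2\,\mathrm{Prob}(b\cdot y>dr/4)\le Ce^{-c(dr)^2},$$
and the left side vanishes for $r>4/\sqrt d$. So the conditional expected number of points above the window that violate $r\ge\hat b\cdot u$ is at most
$$Cd^2\int_{r_*}^\infty e^{dr-c(dr)^2}\,\mathrm dr\to0.$$
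Since $|b_0+\hat b|\to0$, Lemma 1 yields
$$\mathrm{Prob}(T_n\ge t')\ge\mathrm{Prob}(S\ge\vartheta(s+\delta))-o(1).$$

Put $\beta_n=\frac12\sqrt d\,\{\log(e\gamma/d)-c_d\}$. By (A.8), $\mathrm{Prob}(S\ge\vartheta(s'))=1-\Phi(s'+\beta_n)+o(1)$. Let $\delta\to0$. The stated form of $\beta_n$ follows from (A.7) and (A.8). ■

**Proof of Theorem 1.** By Lemma A2(a), there are $t_\pm$ with $D(t_\pm)=2^{\pm1}d/e$. Proposition 2 shows that $t_-\le T_n<t_+$ w.h.p. Hence $D(\mu_n)\asymp d$, and the proposition applies with $t_n=\mu_n$.

Since $\mu_n$ is a median, $\mathrm{Prob}(T_n\ge\mu_n+4sd^{-3/2})$ is at least $1/2$ for $s=0$ and at most $1/2$ for every $s>0$. This forces $\beta_n\to0$, which proves (3.3). It also shows that
$$\log(eD(\mu_n)/d)=O(\omega_n)+o(d^{-1/2}).\tag{A.10}$$

By continuity, $D(t_n^*)=(d/e)(1+o(d^{-1/2}))$. Together with Lemma A2(a), this gives the second part of (3.4).

For the first part, let $t_1<t_2$ both satisfy $D\asymp d$, and apply Lemma A2(b) at $t_2$. We have $\partial_tV\ge d/3$ for $-1/2\le r\le0$ and arguments between $t_1$ and $t_2$. Therefore
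$$D(t_2)\ge e^{d(t_2-t_1)/3}\{M(t_1,b_0)-e^{-cd}\}\ge e^{d(t_2-t_1)/3}\{D(t_1)-e^{-cd}\}.$$
Apply this to the pair $\mu_n,t_n^*$ and use (A.10). ■

**Proof of Theorem 3.** (a) Assumption 3 holds with $\omega_n=O(\varepsilon_n)$. Apply Lemma A2 at $t=t_n^*$. By Taylor's theorem, on $\mathcal N_3$,
$$g_n(z)-b_0\cdot z=|z|^2+P(z)+O(\omega^2),\qquad\varphi_n(z,w)=b_1\cdot z+O(\omega^2).$$
Here $P$ is an odd polynomial with $C^1$ norm $O(\omega)$ on $|z|\le3$, and $|b_1|=O(\omega)$.

In (A.5) at $r=b_0\cdot u$, we thus have $\rho^2=t-P(\sqrt t\,u)+O(\omega^2)$. Replacing $\psi$ by its value at $v=1$ changes the logarithm of the integral by $O(\omega)$, which is $O(d\omega^2)$. Consequently
$$R(u)=-\frac{d+1}{2t}P(\sqrt t\,u)+d\sqrt t\;b_1\cdot u+O(d\omega^2).$$
The explicit terms are odd, so $\int R\,\mathrm du=O(d\omega^2)$. Since $R$ is $O(d\omega)$-Lipschitz, Jensen's inequality and spherical concentration give $\log\int e^R\,\mathrm du=O(d\omega^2)$.

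Now
$$\gamma=\frac de\cdot\frac{d+2}{d+1}\;t^{(d+1)/2}\int e^R\,\mathrm du.$$
With (A.7), this yields $t_n^*=1+O(\omega^2)+o(d^{-3/2})$. Finally, $\omega^2+\omega/d=O(\varepsilon_n^2+d^{-2})$, so (3.4) and Theorem 2 complete the proof of (a).

(b) Here $g_n(z)=|z|^2+\varepsilon_n^2|z|^4$, $\varphi_n=0$ and $\omega_n=O(\varepsilon_n^2)$. Define $\rho>0$ by $\rho^2+\varepsilon_n^2\rho^4=t_n^*$, so that $\rho\to1$. Taking $b=0$ in (3.2) gives
$$\frac de\le\lambda_d\int(t_n^*-g_n)_+\,\mathrm dz\le\frac de\,\rho^{d+2}(1+2\varepsilon_n^2\rho^2).$$
Hence $\rho^2\ge1-O(\varepsilon_n^2/d)$. By (3.4), $\mu_n\ge1+(1-o(1))\varepsilon_n^2+o(d^{-3/2})$. Now apply the last assertion of Theorem 2.

(c) The tangent plane $w=0$ is monotone, as in the proof of Lemma 1. So $\tau(\hat\theta/\theta-1)$ is at least the smallest unscaled $w$-coordinate in the sample. For small $s$, Assumption 4 implies that $|z|^2\le2s$ and $f\le e^df_0$ on $\Psi\cap\{w\le s\}$. The expected number of observations in this set is at most
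$$nf_0e^d\kappa_d(2s)^{d/2}s\le(C\sqrt s/\varepsilon_n)^{d+2},$$
which tends to zero if $s$ is small enough. ■
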